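\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumerate}

\spnewtheorem{thm}{Theorem}{\bfseries}{\itshape}
\spnewtheorem{lem}[thm]{Lemma}{\bfseries}{\itshape}
\spnewtheorem{cor}[thm]{Corollary}{\bfseries}{\itshape}
\spnewtheorem{defn}[thm]{Definition}{\bfseries}{\rmfamily}
\spnewtheorem{fact}[thm]{Fact}{\bfseries}{\rmfamily}

\newcommand{\N}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\NCTD}{\mathrm{NCTD}}
\newcommand{\PBTD}{\mathrm{PBTD}}
\newcommand{\fin}{\mathrm{fin}}

\begin{document}

\title{Classifying the Complexity of Collusion-Free Teaching: Compactness up to One Example}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Classifying the Complexity of Collusion-Free Teaching}
\institute{}
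\maketitle

\begin{abstract}
A family of concepts is teachable if a bounded number of examples suffices to teach each of its members. We classify teachability in the no-clash model, which is the most powerful collusion-free model, and in the preference-based model. The no-clash teaching dimension of a countable family exceeds its supremum over finite subfamilies by at most one, and the preference-based teaching dimension does so by at most two. Both constants are optimal. It follows that teachability of uniformly r.e.\ families is $\Sigma^0_4$-complete. In contrast, teachability from $d$ examples is $\Sigma^1_1$-complete for every $d\ge1$. If only positive examples are allowed, then teachability itself is $\Sigma^1_1$-complete, and no Borel condition separates the families that need one example from those that need unboundedly many. Thus Angluin's tell-tale theorem has no analogue for teaching from boundedly many positive examples.
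\end{abstract}

\section{Introduction}

One of the first things to ask of a learning model is a structural description of the families that it can handle. For Gold's model of identification from positive data \cite{Gold}, the answer is Angluin's tell-tale condition \cite{Ang}, which mentions only the languages and their finite subsets. Index sets measure how simple such an answer can be, since a property that is complete for some level of a hierarchy has no description at a lower level. Beros \cite{Ber} classified several learning criteria in this way, and Beros, Gao and Zilles \cite{BGZ} brought the method to algorithmic teaching. They showed that finiteness of the classical teaching dimension \cite{GK,SM} is $\Sigma^0_5$-complete for uniformly r.e.\ families, with or without negative examples. They also classified two restricted forms of recursive teaching \cite{ZLHZ}, and they proposed the study of families that are not uniformly r.e.

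On infinite families these models are weak. The thresholds on the rationals have infinite recursive teaching dimension, although each finite subfamily needs only one example (see \cite{MSWY,GRSZ}). This led Gao, Ries, Simon and Zilles \cite{GRSZ} to the \emph{preference-based teaching dimension} $\PBTD$. Kirkpatrick, Simon and Zilles \cite{KSZ,FKSSZ} then introduced the \emph{no-clash teaching dimension} $\NCTD$. They proved that it is the least number of examples achieved by any protocol that is collusion-free in the sense of Goldman and Mathias \cite{GM}. The question of which families can be taught without collusion is therefore a question about $\NCTD$.

This paper answers that question for both models. We prove that if all finite subfamilies of a countable family can be taught without collusion from $d$ examples, then the whole family can be taught from $d+1$. For preference-based teaching the bound is $d+2$. No effectiveness is assumed. Anything more precise than these bounds is as hard to know as the definitions permit: it is $\Sigma^1_1$-complete to decide whether $\NCTD\le d$ or whether $\PBTD\le d$, and for $d\ge2$ it is even $\Sigma^1_1$-hard to distinguish $\PBTD\le d$ from $\PBTD\ge d+2$. With positive examples alone there is no approximate compactness at all, and it is $\Sigma^1_1$-hard to distinguish dimension $1$ from dimension $\infty$. All these $\Sigma^1_1$-hardness results hold for uniformly recursive families.

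The closest earlier results are the following. Gao et al.\ \cite{GRSZ} use finite subfamilies to bound $\PBTD$ from below; we show that this method is never off by more than two. Kirkpatrick et al.\ \cite{KSZ} prove NP-hardness results for $\NCTD$ on finite families. Hirst and Harel \cite{HH} showed that the recursive versions of many NP-complete problems are $\Sigma^1_1$-complete, and our reductions, like theirs, start from well-foundedness. The additional difficulty here is that a reduction must withstand a teacher who has examples to spare. If no bound is placed on the sample size, a countable family has finite positive non-clashing samples exactly when it has tell-tales \cite{MZ} (see also \cite[Section~2]{MPVZ}). Asilis et al.\ \cite{ADDST} prove exact and approximate compactness theorems for transductive learning. Our proof of compactness passes from instances to their types. This device is standard in model theory, where Bays, Kaplan and Simon \cite{BKS} have connected types with recursive teaching.

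For computability theory, the results give natural problems in which one extra example separates an arithmetical solution from the absence of any hyperarithmetical one. For learning theory, they reduce collusion-free teaching of countable families to finite combinatorics, and they show that negative examples are what makes this reduction possible.

\section{Preliminaries}

Unexplained notation is that of Rogers \cite{Rog}. We write $W_e$ for the $e$th r.e.\ set, $D_u$ for the finite set with canonical index $u$, $\N^*$ for the set of finite sequences of natural numbers, and $[A]^d$ for the set of $d$-element subsets of $A$. A \emph{family} is a nonempty set of subsets of $\N$. Other domains, such as $\N^*\cup\N^3$, are identified with $\N$ by a recursive bijection. The elements of the domain are called \emph{points}.

As in \cite{BGZ}, a set $Y\subseteq\N$ codes the countable family $\cC_Y$ of its columns $\{x:\langle i,x\rangle\in Y\}$, $i\in\N$. The $i$th column of $W_e$ is $L^e_i$, and $\cL_e=\cC_{W_e}$ is the $e$th \emph{uniformly r.e.}\ (u.r.e.) family. A family is \emph{uniformly recursive} if it has a recursive code. A construction is \emph{effective} if one algorithm computes a code of the output from oracles for the inputs.

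A set is $\Sigma^1_1$ if it has the form $\{e:(\exists t\in\N^\N)R(e,t)\}$ with $R$ arithmetical, and $\Pi^1_1$ if its complement is $\Sigma^1_1$. It is \emph{hyperarithmetical} if it is both. Completeness refers to many-one reductions. A $\Sigma^1_1$-complete set is not $\Pi^1_1$, and in particular it is not arithmetical. A linear order is \emph{ill-founded} if it has an infinite descending sequence. Besides Ramsey's theorem, we use three classical results.

\begin{fact}\label{fact}
\begin{enumerate}[(i)]
\item For every $\Sigma^1_1$ set $A$ there is a uniformly recursive sequence of linear orders $\lhd_e$ of $\N$ such that $e\in A$ iff $\lhd_e$ is ill-founded \cite[Chapter~16]{Rog}.
\item If $R$ is arithmetical, then the set of all $e$ such that $R(e,t)$ holds for some hyperarithmetical $t$ is $\Pi^1_1$ \cite[4D.3]{Mos}.
\item In the space of linear orders of $\N$, the set of ill-founded orders is not coanalytic, and hence not Borel \cite[27.12]{Kec}.
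\end{enumerate}
\end{fact}

\section{Teaching}

The label of an example is determined by the target concept, so a teacher only has to select points.

\begin{defn}
A \emph{teacher} for a family $\cL$ assigns a finite set $T(L)$ of points to each $L\in\cL$. Its \emph{order} is $\sup_L|T(L)|$. The points of $T(L)\cap L$ are \emph{positive examples} and those of $T(L)\setminus L$ are \emph{negative examples}. The teacher is \emph{positive} if $T(L)\subseteq L$ for all $L$. We draw an \emph{arrow} $L\to L'$ if $L'\in\cL\setminus\{L\}$ and $L'\cap T(L)=L\cap T(L)$. The teacher is \emph{non-clashing} if there are no $L,L'$ with $L\to L'\to L$. It is \emph{acyclic} if the arrows form no directed cycle.
\end{defn}

\begin{defn}\cite{KSZ,GRSZ}
$\NCTD(\cL)$ is the least order of a non-clashing teacher for $\cL$, and $\PBTD(\cL)$ is the least order of an acyclic teacher. The value is $\infty$ if there is no such teacher of finite order. Restricting to positive teachers gives $\NCTD^+$ and $\PBTD^+$. For each of these four parameters $\Theta$, let
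\[
\Theta_\fin(\cL)=\sup\{\Theta(\cL'):\cL'\subseteq\cL\text{ finite}\}.
\]
\end{defn}

A teacher is non-clashing iff some learner outputs $L$ on every correctly labelled sample containing $T(L)$, for all $L\in\cL$ \cite{KSZ}. This is the condition of Goldman and Mathias. A teacher is acyclic iff there is a linear \emph{preference order} $\prec$ on $\cL$ such that $L\to L'$ implies $L'\prec L$. The classical teaching dimension $\TD$ is the least order of a teacher without arrows. Hence $\NCTD\le\PBTD\le\TD$, and clearly $\Theta_\fin\le\Theta$. Enlarging a set $T(L)$ only removes arrows. So if $k\ge1$ and the members of $\cL$ are nonempty, a positive teacher of order at most $k$ may be assumed to use nonempty sets.

For each of the four parameters we study the index sets
\[
I_\Theta=\{e:\Theta(\cL_e)<\infty\}\qquad\text{and}\qquad I^{\le d}_\Theta=\{e:\Theta(\cL_e)\le d\}.
\]
A teacher for $\cL_e$ is coded by a function $t$ with $T(L^e_i)=D_{t(i)}$. That $t$ codes a teacher, and that this teacher has any of the properties above, are arithmetical conditions on $e$ and $t$. Thus all these index sets are $\Sigma^1_1$.

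The following counting lemma will serve both models.

\begin{lem}\label{lem:count}
Let $d\ge1$. Every non-clashing teacher $T$ of finite order for $[\N]^d$ satisfies $G\subseteq T(G)$ for some $G\in[\N]^d$.
\end{lem}

\begin{proof}
Let $T$ have order $k$, and suppose that each $G$ has an element $u_G\notin T(G)$. Consider $m$ members $G$ with the same remainder $G\setminus\{u_G\}$. Any two of them, $G$ and $G'$, differ exactly at $u_G$ and $u_{G'}$, so $u_{G'}\in T(G)$ or $u_G\in T(G')$. Hence $\binom m2\le mk$, that is, $m\le 2k+1$. Counting the members inside $\{1,\dots,n\}$ gives $\binom nd\le(2k+1)\binom n{d-1}$, which fails for large $n$. \qed
\end{proof}

\section{No-Clash Teaching Dimension}

Each concept has infinitely many possible samples, so the usual compactness argument does not yield a teacher. It yields only limits of examples. Our first main result shows that one additional example repairs the damage done by replacing these limits with actual points.

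\begin{thm}\label{thm:one}
Every countable family $\cL$ satisfies
\[
\NCTD_\fin(\cL)\le\NCTD(\cL)\le\NCTD_\fin(\cL)+1.
\]
Moreover, if $\NCTD^+_\fin(\cL)\le d$, then $\cL$ has a non-clashing teacher that uses at most $d$ positive examples and at most one negative example for each concept.
\end{thm}

\begin{proof}
We may assume that $\cL$ is infinite and that $\NCTD_\fin(\cL)\le d<\infty$. Let $L_0,L_1,\dots$ enumerate $\cL$ without repetition. The \emph{type} of a point $x$ is the sequence $\hat x\in\{0,1\}^\N$ with $\hat x(i)=1$ iff $x\in L_i$. Let $\Omega$ be the closure of the set of types in the product topology.

We first choose $\xi_{i,k}\in\Omega$, for $i\in\N$ and $1\le k\le d$, such that for all $i\ne j$,
\begin{equation}\label{eq:ideal}
(\exists k)\,[\,\xi_{i,k}(i)\ne\xi_{i,k}(j)\ \vee\ \xi_{j,k}(i)\ne\xi_{j,k}(j)\,].
\end{equation}
For each pair $i,j$, this is a closed condition in a product of copies of the compact space $\Omega$. Any finitely many of the conditions can be met, by taking the types of the points used by a non-clashing teacher for a finite subfamily. Hence all can be met at once.

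For $\xi\in\Omega$ and $n\in\N$, define the \emph{cell}
\[
C_n(\xi)=\{x:\hat x(l)=\xi(l)\text{ for all }l<n\}.
\]
Cells are nonempty and shrink as $n$ grows. We identify each $L_l$ with its characteristic function. If $l<n$, then $L_l$ is constant on $C_n(\xi)$. Furthermore, for all $l$ and $n$,
\begin{equation}\label{eq:const}
\text{if $L_l$ is constant on $C_n(\xi)$, then its value there is $\xi(l)$,}
\end{equation}
because $C_n(\xi)$ contains the nonempty cell $C_{n+l+1}(\xi)$. Let $r(i)$ be the least $n$ such that $L_i$ is constant on each of $C_n(\xi_{i,1}),\dots,C_n(\xi_{i,d})$. Then $r(i)\le i+1$.

\smallskip\noindent\emph{Claim. For each $n$, only finitely many $i$ have $r(i)\le n$.}

For each such $i$ and each $k$, record the first $n$ bits of $\xi_{i,k}$ and the bit $\xi_{i,k}(i)$. There are finitely many possible records. Suppose that $i\neq j$ have the same record, and fix $k$. The cells $C_n(\xi_{i,k})$ and $C_n(\xi_{j,k})$ coincide, and both $L_i$ and $L_j$ are constant on this cell. By \eqref{eq:const} and the equality of the records,
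\[
\xi_{j,k}(i)=\xi_{i,k}(i)=\xi_{j,k}(j)=\xi_{i,k}(j).
\]
Since $k$ was arbitrary, this contradicts \eqref{eq:ideal}. The claim follows.

\smallskip
We can therefore define $m(j)=1+\max\{i:r(i)\le j+1\}$. Note that $m(j)>j$. Choose points $x_{i,k}\in C_{m(i)}(\xi_{i,k})$. If $r(i)>0$, choose also a $k$ such that $L_i$ is not constant on $C_{r(i)-1}(\xi_{i,k})$. This cell contains $x_{i,k}$, so it contains a point $y_i$ with $L_i(y_i)\ne L_i(x_{i,k})$. Let $T(L_i)$ consist of $x_{i,1},\dots,x_{i,d}$ and, if $r(i)>0$, the point $y_i$.

To see that $T$ is non-clashing, let $j<i$.
\begin{description}
\item[Case (i):] $r(i)>j+1$. Then $L_j$ is constant on the cell from which $y_i$ was chosen. The set $T(L_i)$ has two points in this cell on which $L_i$ takes different values. So there is no arrow $L_i\to L_j$.
\item[Case (ii):] $r(i)\le j+1$. Then $i$ and $j$ are both smaller than $m(i)$ and than $m(j)$. Hence the types of $x_{i,k}$ and $x_{j,k}$ agree with $\xi_{i,k}$ and $\xi_{j,k}$, respectively, at the coordinates $i$ and $j$. By \eqref{eq:ideal}, the sets $L_i$ and $L_j$ differ at a point of $T(L_i)\cup T(L_j)$. So one of the two arrows between them is absent.
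\end{description}

For the last assertion, apply the construction to $\cL\setminus\{\emptyset\}$ with the additional closed conditions $\xi_{i,k}(i)=1$. Then $x_{i,k}\in L_i$ and $y_i\notin L_i$. If $\emptyset\in\cL$, put $T(\emptyset)=\emptyset$; no arrow enters $\emptyset$. \qed
\end{proof}

A non-clashing teacher gives different labelled samples to different concepts. So an arbitrary family of subsets of $\N$ has finite $\NCTD$ \emph{if and only if it is countable and $\NCTD$ is bounded on its finite subfamilies}. This characterisation places $I_{\NCTD}$ one level below the corresponding index set for $\TD$, and it has the least possible quantifier complexity.

\begin{thm}\label{thm:sigma4}
$I_{\NCTD}$ is $\Sigma^0_4$-complete.
\end{thm}

\begin{proof}
The inequality $\NCTD_\fin(\cL_e)\le d$ says that for every finite $F\subseteq\N$, if the sets $L^e_i$ with $i\in F$ are pairwise distinct, then they have a non-clashing teacher of order at most $d$. Membership in $L^e_i$ is recursive in $\emptyset'$, so both the hypothesis and the conclusion are $\Sigma^0_2$. The inequality is thus $\Pi^0_3$, and $I_{\NCTD}$ is $\Sigma^0_4$ by Theorem~\ref{thm:one}.

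For hardness, consider a predicate $(\exists a)Q(e,a)$ with $Q$ in $\Pi^0_3$. Replacing $Q(e,a)$ by $(\exists a'\le a)Q(e,a')$, we may assume that $Q(e,a)$ implies $Q(e,a+1)$. Finiteness of r.e.\ sets is $\Sigma^0_2$-complete, so there is a recursive $g$ with
\[
Q(e,a)\leftrightarrow(\forall b)[W_{g(e,a,b)}\text{ is finite}].
\]
Fix $e,a,b$, and put $w=|W_{g(e,a,b)}|\le\infty$ and $V=\{1,\dots,a\}$. For $E\subseteq V$ define the r.e.\ set
\[
H_E=\{0\}\cup E\cup\{(E',s):E'\subseteq V,\ s<w\}\cup\{(E,s):s\le w\},
\]
where $s$ ranges over $\N$. Put the families $\{H_E:E\subseteq V\}$ for different pairs $(a,b)$ on disjoint domains, and let $\cL_{h(e)}$ be their union, with $h$ recursive.

The points of $\{0\}\cup V$ always distinguish $H_E$ from all other members of $\cL_{h(e)}$. If $w$ is finite, then the single point $(E,w)$ does so. Hence $Q(e,a_0)$ implies $\TD(\cL_{h(e)})\le a_0+1$.

If $Q(e,a)$ fails for all $a$, then for each $a$ there is a $b$ with $w=\infty$. The corresponding sets $H_E$ differ only on $V$. As in \cite{KSZ}, each of the $a2^{a-1}$ pairs that differ at a single point needs that point in one of its two samples, so some sample has size at least $a/2$. Therefore $\NCTD(\cL_{h(e)})=\infty$. \qed
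\end{proof}

We turn to the exact value of $\NCTD$. The next construction makes many copies of a given family. If a given order is ill-founded, the copies can be taught at no extra cost. If it is a well-order, every teacher loses a positive example throughout some copy, however many examples it has.

\begin{lem}\label{lem:N}
From a linear order $\lhd$ of $\N$ and a countable family $\cG$ of nonempty sets, one can effectively construct a family $\cH$ of nonempty sets with the following properties for all $k\ge1$.
\begin{enumerate}[(i)]
\item If $\lhd$ is ill-founded and $\NCTD^+(\cG)\le k$, then $\NCTD^+(\cH)\le k$.
\item If $\lhd$ is a well-order and $\cH$ has a non-clashing teacher $T$ of order at most $k$, then $\cG$ has a non-clashing teacher $T'$ of order at most $k$ with $|T'(G)\cap G|<k$ for all $G\in\cG$. If $T$ is positive, then so is $T'$.
\end{enumerate}
\end{lem}

\begin{proof}
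The domain is the disjoint union of $\N^*$ and $\N^3$. Call the points of $\N^*$ \emph{nodes}, and call $\{c\}\times\N^2$ \emph{block $c$}. A finite set of points is \emph{admissible} if none of its nodes is a proper prefix of another. Fix a recursive list $S_0,S_1,\dots$ of admissible sets in which each admissible set occurs infinitely often and $S_c$ meets no block $c'\ge c$. To obtain one, take any list with infinitely many repetitions and replace the offending entries by $\emptyset$. The family $\cH$ consists of the sets
\begin{align*}
A_n&=\{\sigma\in\N^*:|\sigma|=n,\ \sigma\text{ is $\lhd$-descending}\}\cup\{(c,x,m)\in\N^3:m\ne n\},\\
K_{c,G}&=S_c\cup(\{c\}\times G\times\N)
\end{align*}
for $n,c\in\N$ and $G\in\cG$. These are nonempty and pairwise distinct.

\smallskip
(i) Fix an infinite descending sequence, and let $\sigma_n$ be its prefix of length $n$. Each $S_c$ contains at most one $\sigma_n$. Let $m_c$ be this $n$, or $0$ if there is none. Let $T_0$ be a positive non-clashing teacher for $\cG$ of order at most $k$ that uses nonempty sets. Put
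\[
T(A_n)=\{\sigma_n\},\qquad T(K_{c,G})=\{c\}\times T_0(G)\times\{m_c\}.
\]
There are no arrows between the sets $A_n$. If $A_n\to K_{c,G}$, then $\sigma_n\in S_c$, so $m_c=n$. In this case $T(K_{c,G})$ is disjoint from $A_n$, and the reverse arrow is absent. There is no arrow $K_{c,G}\to K_{c',G'}$ with $c'<c$, because $K_{c',G'}$ does not meet block $c$. For $c'=c$, the arrows are those of $T_0$. Hence $T$ is non-clashing.

\smallskip
(ii) We first find a $c$ and a set $F$ of $k+1$ numbers such that
\begin{equation}\label{eq:trap}
A_n\to K_{c,G}\quad\text{for all }n\in F\text{ and all }G\in\cG.
\end{equation}
We may assume that $|T(A_n)|=k$ for all $n$. Let $z_{n,1},\dots,z_{n,k}$ be the points of $T(A_n)$ together with their labels. A pair $n<n'$ has a \emph{conflict at $(i,j)$} if
\begin{enumerate}[(a)]
\item $z_{n,i}$ and $z_{n',j}$ are the same point with opposite labels, or
\item $z_{n,i}$ and $z_{n',j}$ are positively labelled nodes, and the first is a prefix of the second.
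\end{enumerate}
Colour each pair by the position and kind of one of its conflicts, using an extra colour for pairs without conflicts. By Ramsey's theorem there is an infinite homogeneous set $n_0<n_1<\cdots$.

Suppose that its colour is a conflict of kind (a) at $(i,j)$. Then $z_{n_1,j}=z_{n_2,j}$, as both are opposite to $z_{n_0,i}$. Hence $z_{n_1,j}$ is opposite to $z_{n_1,i}$, which is impossible because $A_{n_1}$ labels both. Suppose next that the colour is of kind (b). For every $s$, the nodes $z_{n_s,i}$ and $z_{n_{s+1},i}$ are prefixes of $z_{n_{s+2},j}$, and their lengths are $n_s<n_{s+1}$. So the nodes $z_{n_s,i}$ form a chain whose union is an infinite $\lhd$-descending sequence. This is also impossible.

Thus there are no conflicts within $F=\{n_0,\dots,n_k\}$. Let $S=\bigcup_{n\in F}(T(A_n)\cap A_n)$. This set is admissible, and it contains no negative example of any $A_n$ with $n\in F$. Choose $c$ such that $S_c=S$ and block $c$ is disjoint from $\bigcup_{n\in F}T(A_n)$. Then \eqref{eq:trap} holds.

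Now let $G\in\cG$, and suppose that $T(K_{c,G})\subseteq\{c\}\times G\times\N$. At most $k$ numbers occur as third coordinates in this set, so some $n\in F$ does not occur. Then $T(K_{c,G})\subseteq A_n$, and so $K_{c,G}\to A_n$. Together with \eqref{eq:trap} this is a clash. Hence $T(K_{c,G})$ has fewer than $k$ points in $\{c\}\times G\times\N$. Define
\[
T'(G)=\{x:(c,x,m)\in T(K_{c,G})\text{ for some }m\}.
\]
Then $G\to G'$ under $T'$ iff $K_{c,G}\to K_{c,G'}$ under $T$. So $T'$ is non-clashing, and it has the remaining properties by construction. \qed
\end{proof}

\begin{thm}\label{thm:nctd}
For every $d\ge1$, $I^{\le d}_{\NCTD}$ is $\Sigma^1_1$-complete, and there is a uniformly recursive family $\cL$ with $\NCTD_\fin(\cL)=d$ and $\NCTD(\cL)=d+1$.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:N} with $\cG=[\N]^d$ and $k=d$. The teacher $G\mapsto G$ has no arrows, so $\NCTD(\cH)\le d$ if $\lhd$ is ill-founded. If $\lhd$ is a well-order, then $\NCTD(\cH)\ge d+1$, since otherwise $T'$ would contradict Lemma~\ref{lem:count}. Completeness follows from Fact~\ref{fact}(i).

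The condition $\NCTD_\fin(\cH)\le d$ is arithmetical, and it holds whenever $\lhd$ is ill-founded. A $\Sigma^1_1$-complete set is not arithmetical, so the condition also holds for some recursive well-order. For this order, Theorem~\ref{thm:one} gives $d+1\le\NCTD(\cH)\le\NCTD_\fin(\cH)+1\le d+1$. \qed
\end{proof}

The same jump occurs in the complexity of the teachers themselves.

\begin{cor}\label{cor:hyp}
Let $d\ge1$. Every u.r.e.\ family with $\NCTD\le d$ has an arithmetical non-clashing teacher of order at most $d+1$. Some uniformly recursive family with $\NCTD\le d$ has no hyperarithmetical non-clashing teacher of order at most $d$.
\end{cor}

\begin{proof}
For a u.r.e.\ family, the enumeration in the proof of Theorem~\ref{thm:one} can be chosen arithmetical. The solutions of \eqref{eq:ideal} are then the paths through an arithmetical binary tree, whose leftmost path is arithmetical. All later choices can be made by taking least witnesses. If the second assertion failed, then the reduction in Theorem~\ref{thm:nctd} and Fact~\ref{fact}(ii) would make every $\Sigma^1_1$ set $\Pi^1_1$. \qed
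\end{proof}

\section{Preference-Based Teaching Dimension}

The proof of Theorem~\ref{thm:one} does not exclude long cycles. A second additional example does.

\begin{thm}\label{thm:two}
Every countable family $\cL$ satisfies $\PBTD(\cL)\le\PBTD_\fin(\cL)+2$. The set $I_{\PBTD}$ is $\Sigma^0_4$-complete.
\end{thm}

\begin{proof}
Let $\cL=\{L_0,L_1,\dots\}$ and $d=\PBTD_\fin(\cL)<\infty$. Let $\cB_n$ be the finite Boolean algebra of sets generated by $L_0,\dots,L_{n-1}$. The \emph{level} of $L\in\cL$ is the least $n$ with $L\in\cB_n$. Each level is finite, so it has an acyclic teacher of order at most $d$. If $L$ has level $n>0$, then some atom of $\cB_{n-1}$ contains a point in $L$ and a point outside $L$. Add these two points to the sample of $L$. No member of $\cB_{n-1}$ agrees with $L$ on both, so no arrow leads to a lower level. A cycle would therefore stay within one level, which is impossible.

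The second assertion is now proved exactly as Theorem~\ref{thm:sigma4}. The reduction given there applies unchanged, because $\NCTD\le\PBTD\le\TD$. \qed
\end{proof}

In the hardness proofs of this section, every point carries a natural number called its \emph{suggestion}. Extend a given linear order $\lhd$ of $\N$ to $\N_\top=\N\cup\{\top\}$ by making $\top$ the largest element. For $\beta\in\N_\top$ and a finite set $S$ of points, let $\nu(\beta,S)$ be the $\lhd$-largest $\alpha\lhd\beta$ that is suggested by a point of $S$. If there is none, let $\nu(\beta,S)=\top$. In a well-order, repeated application of $\nu$ must reach $\top$. In an ill-founded order, one good suggestion guarantees progress, whatever the other points suggest.

\begin{lem}\label{lem:nu}
If $\lhd$ is ill-founded, then there are a map $f:\N_\top\to\N$ and a linear order $\sqsubset$ of $\N_\top$ such that $\nu(\beta,S)\sqsubset\beta$ whenever some point of $S$ suggests $f(\beta)$.
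\end{lem}

\begin{proof}
Fix a descending sequence $\alpha_0\rhd\alpha_1\rhd\cdots$ and let $U=\{\beta:(\exists s)\,\alpha_s\lhd\beta\}$. This set is closed upwards, and it contains $\top$ and every $\alpha_s$. For $\beta\in U$, let $f(\beta)$ be some $\alpha_s\lhd\beta$. For $\beta\notin U$, let $f(\beta)=0$. Let $\sqsubset$ place $U$ before its complement and agree with $\lhd$ on each of the two parts. If $\beta\in U$, then $f(\beta)\unlhd\nu(\beta,S)\lhd\beta$, so $\nu(\beta,S)$ is a smaller element of $U$. If $\beta\notin U$, then $\nu(\beta,S)$ is either $\top\in U$ or a smaller element of the complement. \qed
\end{proof}

\begin{lem}\label{lem:P}
Lemma~\ref{lem:N} remains true when ``non-clashing'' is replaced by ``acyclic'' and $\NCTD^+$ by $\PBTD^+$.
\end{lem}

\begin{proof}
The domain is $\N_\top\times\N^3$. The point $(\beta,c,x,\alpha)$ has \emph{height} $\beta$, lies in \emph{block} $c$, and suggests $\alpha$. Let $A_\beta$ be the set of all points of height $\beta$. Fix a recursive list $(\beta_c,S_c)_{c\ge1}$ of the pairs $(\beta,S)$ with $S\subseteq A_\beta$ finite, in which each pair occurs infinitely often and $S_c$ meets no block $c'\ge c$. Put
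\[
\gamma_c=\nu(\beta_c,S_c),\qquad K_{c,G}=S_c\cup(\{\gamma_c\}\times\{c\}\times G\times\N).
\]
The family $\cH$ consists of all $A_\beta$ and all $K_{c,G}$ with $c\ge1$ and $G\in\cG$. These sets are nonempty and pairwise distinct.

\smallskip
(i) Take $f$ and $\sqsubset$ from Lemma~\ref{lem:nu}. Let $T_0$ be a positive acyclic teacher for $\cG$ of order at most $k$ that uses nonempty sets, and put
\[
T(A_\beta)=\{(\beta,0,0,f(\beta))\},\qquad
T(K_{c,G})=\{\gamma_c\}\times\{c\}\times T_0(G)\times\{f(\gamma_c)\}.
\]
Let the height of a concept $L$ be the common height of the points of $T(L)$. An arrow leaving a concept $L$ of height $\beta$ is of one of three kinds.
\begin{enumerate}[(a)]
\item It leads to some $K_{c,G}$, and $T(L)$ is not in block $c$. Then $T(L)\subseteq S_c$, so $\beta_c=\beta$, and $\gamma_c\sqsubset\beta$ by Lemma~\ref{lem:nu}.
\item It leads to some $K_{c,G}$, and $L=K_{c,G'}$. Then $G'\to G$ under $T_0$.
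\item It leads to $A_\beta$, and $L$ is one of the sets $K_{c,G}$.
\end{enumerate}
Arrows of kind (a) lower the height with respect to $\sqsubset$, and the others preserve it. So a cycle has no arrow of kind (a). Only arrows of kind (a) leave $A_\beta$, so a cycle has none of kind (c) either. As $T_0$ is acyclic, there is no cycle.

\smallskip
(ii) Suppose that for every $c\ge1$ there is a $G_c\in\cG$ with $T(K_{c,G_c})\subseteq K_{c,G_c}\setminus S_c$. Then $K_{c,G_c}\to A_{\gamma_c}$. Given $\beta$, choose $c$ such that $\beta_c=\beta$, $S_c=T(A_\beta)\cap A_\beta$, and block $c$ is disjoint from $T(A_\beta)$. We obtain
\[
A_\beta\to K_{c,G_c}\to A_{\gamma_c},\qquad\text{where }\gamma_c\lhd\beta\text{ or }\gamma_c=\top.
\]
Start at $A_\top$ and repeat this step. Since $\lhd$ is a well-order, the walk returns to $A_\top$, contrary to acyclicity.

Hence there is a $c$ such that, for every $G\in\cG$, the set $T(K_{c,G})$ has fewer than $k$ points in $K_{c,G}\setminus S_c$. Let $T'(G)$ be the set of all $x$ with $(\gamma_c,c,x,\alpha)\in T(K_{c,G})$ for some $\alpha$. As before, the arrows of $T'$ are those of $T$ among the sets $K_{c,G}$, and $T'$ is as required. \qed
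\end{proof}

\begin{thm}\label{thm:pbtd}
For every $d\ge1$, $I^{\le d}_{\PBTD}$ is $\Sigma^1_1$-complete.
\end{thm}

\begin{proof}
Use Lemma~\ref{lem:P} in place of Lemma~\ref{lem:N} in the proof of Theorem~\ref{thm:nctd}. Lemma~\ref{lem:count} applies because acyclic teachers are non-clashing. \qed
\end{proof}

The next theorem shows that the second additional example in Theorem~\ref{thm:two} is needed. More strongly, no hyperarithmetical function of $e$ confines $\PBTD(\cL_e)$ to two consecutive values.

\begin{thm}\label{thm:gap}
Let $d\ge2$. From a linear order $\lhd$ of $\N$ one can effectively construct a family $\cH$ such that $\PBTD^+(\cH)\le d$ if $\lhd$ is ill-founded, and $\PBTD(\cH)\ge d+2$ otherwise. Consequently, some uniformly recursive family $\cL$ has $\PBTD_\fin(\cL)=d$ and $\PBTD(\cL)=d+2$.
\end{thm}

\begin{proof}
Let $J$ be the integers modulo $2d+2$. The domain is $\N\times J\times\N$. The point $(c,j,\alpha)$ lies in \emph{block} $c$, has \emph{colour} $j$, and suggests $\alpha$. Fix a recursive list $S_2,S_3,\dots$ of the sets of at most $d+1$ points, in which each set occurs infinitely often and $S_c$ meets no block $c'\ge c$.

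Define heights $\gamma_c$ recursively, starting with $\gamma_0=\gamma_1=\top$. For $c\ge2$, at most one block $b$ contains $d$ or more points of $S_c$, because $2d>d+1$. Let $\beta_c=\gamma_b$ if there is such a block, and $\beta_c=\top$ otherwise. Put $\gamma_c=\nu(\beta_c,S_c)$. Call block $c$ \emph{terminal} if $c\ge2$ and $\gamma_c=\top$.

If block $c$ is terminal, let $Z_c$ be the union of all terminal blocks $c'>c$. Otherwise let $Z_c=\emptyset$. The family $\cH$ contains the sets
\[
K_{c,P}=S_c\cup(\{c\}\times P\times\N)\cup Z_c\qquad(c\ge2,\ P\in[J]^d).
\]
Its remaining members are the \emph{base concepts} $B_{i,j}$, for $i,j\in J$. The set $B_{i,j}$ consists of
\begin{itemize}
\item the points of every colour other than $j$ in the terminal blocks,
\item the points of colour $i+j$ in block $1$, and
\item the points of colour $i$ in all other blocks.
\end{itemize}
All these sets are distinct. Indeed, $B_{i,j}$ is determined by its infinite parts in blocks $0$ and $1$, while $c$ is the first block in which $K_{c,P}$ is infinite.

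\smallskip\noindent\textbf{Case (i):} $\lhd$ is ill-founded. Take $f$ and $\sqsubset$ from Lemma~\ref{lem:nu}, and put
\[
T(B_{i,j})=\{(0,i,f(\top)),(1,i+j,f(\top))\},\qquad
T(K_{c,P})=\{c\}\times P\times\{f(\gamma_c)\}.
\]
This teacher is positive and has order $d$. Give $K_{c,P}$ the height $\gamma_c$, and give the base concepts the height $\top$.

Consider an arrow $L\to K_{c',P'}$ where $L$ is a base concept or $L=K_{c,P}$ with $c<c'$. Then $T(L)\subseteq S_{c'}$. If $L=K_{c,P}$, this gives $\beta_{c'}=\gamma_c$. If $L$ is a base concept, then $S_{c'}$ has at most $d-1$ points outside blocks $0$ and $1$, so $\beta_{c'}=\top$. In both cases $\beta_{c'}$ is the height of $L$, and by Lemma~\ref{lem:nu} the arrow lowers the height with respect to $\sqsubset$.

We list the other arrows. There are none between base concepts, and none between $K_{c,P}$ and $K_{c,P'}$. An arrow $K_{c,P}\to K_{c',P'}$ with $c'<c$ requires both blocks to be terminal. An arrow from $K_{c,P}$ to a base concept requires block $c$ to be terminal, since $|P|\ge2$. These arrows preserve the height $\top$, so every cycle consists of them alone. But each of them leads from a terminal block to an earlier terminal block or to a base concept, and none leaves a base concept. Thus $T$ is acyclic.

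\smallskip\noindent\textbf{Case (ii):} $\lhd$ is a well-order. Suppose that $T$ is an acyclic teacher of order at most $d+1$, with preference order $\prec$. Let $B$ be the $\prec$-least base concept. For $c\ge2$, let $M_c=K_{c,P_c}$ be the $\prec$-least of the finitely many sets $K_{c,P}$.

For each $j\in P_c$, the set $T(M_c)$ contains a point of colour $j$ in block $c$. To see this, choose a colour $j'\notin P_c$ that does not occur in $T(M_c)$, which is possible as $|J|>d+(d+1)$. If there were no such point of colour $j$, then exchanging $j$ for $j'$ in $P_c$ would give a set $P$ with $M_c\to K_{c,P}$, contrary to the choice of $M_c$. Thus
\begin{equation}\label{eq:shape}
T(M_c)\text{ consists of $d$ points of $\{c\}\times P_c\times\N$ and at most one more point.}
\end{equation}

For every $L\in\cH$ we have $L\to M_c$ for all sufficiently large $c$ with $S_c=T(L)\cap L$. Choosing such blocks repeatedly gives a walk $B\to M_{c_1}\to M_{c_2}\to\cdots$. By \eqref{eq:shape}, $\beta_{c_{s+1}}=\gamma_{c_s}$ for all $s$. If no $c_s$ were terminal, the heights $\gamma_{c_s}$ would form an infinite descending sequence. So there is a terminal block $c$ with $M_c\prec B$. Fix the least such $c$.

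We claim that $M_c\to L'$ for some $L'$ that is either a base concept or of the form $K_{b,P}$ with $b<c$ terminal. Then $L'\prec M_c\prec B$, which contradicts the choice of $B$ or of $c$.

Every $B_{i,j}$ with $j\notin P_c$ contains the $d$ points in \eqref{eq:shape}, and so does every $K_{b,P}$ with $b<c$ terminal. It remains to choose one of these sets that agrees with $M_c$ at the additional point $z$, if there is one. Let $z$ lie in block $b$ and have colour $l$.
\begin{itemize}
\item If $b$ is not terminal, fix any $j\notin P_c$. By varying $i$, we can make $B_{i,j}$ contain or omit $z$, as required.
\item If $b$ is terminal and $z\in M_c$, take $B_{0,j}$ with $j\notin P_c\cup\{l\}$.
\item If $b=c$ and $z\notin M_c$, then $l\notin P_c$. Take $B_{0,l}$.
\item If $b\ne c$ is terminal and $z\notin M_c$, then $b<c$, because $Z_c\subseteq M_c$. Take $K_{b,P}$ with $l\notin P$.
\end{itemize}
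This proves the claim, and so $\PBTD(\cH)\ge d+2$.

\smallskip
Finally, as in Theorem~\ref{thm:nctd}, the arithmetical condition $\PBTD_\fin(\cH)\le d$ must hold for some recursive well-order. Theorem~\ref{thm:two} then gives the last assertion. \qed
\end{proof}

\section{Positive Teaching Dimensions}

For the classical teaching dimension, forbidding negative examples leaves the complexity of teachability at $\Sigma^0_5$ \cite{BGZ}. Here it takes the problem out of the arithmetical hierarchy. The reason is that, for positive teachers, the losses in Lemmas~\ref{lem:N} and~\ref{lem:P} accumulate under iteration.

\begin{thm}\label{thm:pos}
Let $\Theta$ be $\NCTD^+$ or $\PBTD^+$. From a linear order $\lhd$ of $\N$ one can effectively construct a family $\cL$ such that $\Theta(\cL)=1$ if $\lhd$ is ill-founded, and $\Theta(\cL)=\infty$ otherwise. Hence $I_\Theta$ is $\Sigma^1_1$-complete, and so is $I^{\le d}_\Theta$ for every $d\ge1$.
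\end{thm}

\begin{proof}
Let $\cG_0=\{\N\}$. Obtain $\cG_{n+1}$ from $\lhd$ and $\cG_n$ by Lemma~\ref{lem:N} if $\Theta=\NCTD^+$, and by Lemma~\ref{lem:P} if $\Theta=\PBTD^+$. Put
\[
\cL=\{\{n\}\times G:n\in\N,\ G\in\cG_n\}.
\]
A family with more than one member has dimension at least $1$.

If $\lhd$ is ill-founded, then $\Theta(\cG_n)\le1$ for all $n$ by part (i) of the lemma. Combine the corresponding teachers, chosen so as to use nonempty sets. There are no arrows between different values of $n$, so $\Theta(\cL)=1$.

If $\lhd$ is a well-order, then part (ii) gives $\Theta(\cG_{n+1})\ge\Theta(\cG_n)+1$. Hence $\Theta(\cL)\ge\Theta(\cG_n)\ge n$ for all $n$. Completeness follows from Fact~\ref{fact}(i). \qed
\end{proof}

A \emph{tell-tale} for $L\in\cL$ is a finite $S\subseteq L$ such that no $L'\in\cL$ satisfies $S\subseteq L'\subsetneq L$. Every sample of a positive non-clashing teacher is a tell-tale. One might hope that small tell-tales, together with a bound on the finite subfamilies, characterise positive teachability. Neither this condition nor any refinement of it by arithmetical conditions does so.

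\begin{cor}\label{cor:borel}
Let $\Theta$ be $\NCTD^+$ or $\PBTD^+$.
\begin{enumerate}[(i)]
\item No Borel set of codes, and indeed no coanalytic one, contains every $Y$ with $\Theta(\cC_Y)=1$ and omits every $Y$ with $\Theta(\cC_Y)=\infty$.
\item Some uniformly recursive family $\cL$ has $\Theta(\cL)=\infty$, although $\Theta_\fin(\cL)=1$ and every member has a tell-tale of size at most one.
\item Some uniformly recursive family $\cL$ has $\Theta(\cL)=1$, although no hyperarithmetical teacher witnesses $\Theta(\cL)<\infty$.
\end{enumerate}
\end{cor}

\begin{proof}
The construction in Theorem~\ref{thm:pos} is effective, so it is a continuous map from linear orders to codes. The preimage of a separating set as in (i) would be the set of ill-founded orders, contrary to Fact~\ref{fact}(iii).

The two conditions following ``although'' in (ii) are arithmetical, and they hold whenever $\lhd$ is ill-founded. By Fact~\ref{fact}(i) they therefore hold for some recursive well-order as well. Part (iii) follows from Fact~\ref{fact}(ii), as in Corollary~\ref{cor:hyp}. \qed
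\end{proof}

Part (i) also excludes characterisations by forbidden infinite configurations, such as trees or subfamilies of a prescribed Borel kind, because containing such a configuration is an analytic property. By Theorem~\ref{thm:one}, the family in part (ii) can be taught without collusion from one positive and one negative example.

\section{Conclusion}

Table~\ref{tab} collects the results. When both labels are available, the finite subfamilies of a countable family determine its dimension up to an additive constant, and the uncertainty that remains is $\Sigma^1_1$-complete. When only positive examples are available, no Borel condition can tell dimension one from infinite dimension.

\begin{table}
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c|c|}
\hline
 & $\NCTD$ & $\PBTD$ & $\NCTD^+$, $\PBTD^+$\\\hline\hline
Largest $\Theta-\Theta_\fin$ & $1$ & $2$ & $\infty$\\\hline
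$I_\Theta$ & $\Sigma^0_4$-complete & $\Sigma^0_4$-complete & $\Sigma^1_1$-complete\\\hline
$I^{\le d}_\Theta$, $d\ge1$ & $\Sigma^1_1$-complete & $\Sigma^1_1$-complete & $\Sigma^1_1$-complete\\\hline
Proved in & Thms \ref{thm:one}, \ref{thm:sigma4}, \ref{thm:nctd} & Thms \ref{thm:two}, \ref{thm:pbtd}, \ref{thm:gap} & Thm \ref{thm:pos}, Cor.~\ref{cor:borel}\\\hline
\end{tabular}
\smallskip
\caption{The first row ranges over countable families with $\Theta_\fin<\infty$. The next two rows concern u.r.e.\ families.}\label{tab}
\end{table}

Several questions are left open. Theorem~\ref{thm:gap} assumes $d\ge2$, and we do not know whether it is $\Sigma^1_1$-hard to distinguish $\PBTD\le1$ from $\PBTD\ge3$. The families in Theorem~\ref{thm:pos} have infinite VC-dimension, so positive teachability may still have a structural characterisation when the VC-dimension is finite. It would also be of interest to find the exact Turing degrees needed for the teachers of order $d+1$ in Corollary~\ref{cor:hyp}.

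\end{document}
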